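\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defi}[thm]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\D}{\mathcal D}
\newcommand{\eps}{\varepsilon}
\newcommand{\mm}{m_{\min}}

\title{How far can a known phase lower the resolution limit of positive sources?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, He and Ammari showed that counting $n$ positive point sources on a line requires a separation of order $\rho/\Omega$, just as for complex sources. Here $\Omega$ is the cutoff frequency and $\rho=\mathrm{SNR}^{-1/(2n-2)}$. They also found that a phase difference helps to resolve two sources. We ask how much can be gained, in the worst case and from one measurement, when a positive source at $y$ carries a known factor $e^{i\phi(y)}$. The profile $\phi$ may depend on $n$ and on the noise level. For fixed $n$ and $\rho\to0$, we prove that no profile lowers the limit below $\rho^{2+o(1)}/\Omega$. When sources and reconstructions lie on a grid, we show that $\rho^2/\Omega$ is attained up to a logarithm. Off the grid, we treat plane waves $\phi(y)=\omega_0y$ with $\omega_0\ge\Omega$. For small $\rho$, and outside a transition window $\rho\asymp\Omega/\omega_0$, we determine the limit up to constants independent of $n$, and we do the same for support recovery. Across the window the counting limit drops by the factor $\sqrt{\omega_0/\Omega}$, and the best choice of $\omega_0$ gives $\rho^{3/2}/\Omega$. For counting, the exponent $3/2$ is optimal among dilations of any analytic periodic pattern and, when $n=2$, among all continuous profiles. For $n\ge3$ the best off-grid exponent lies in $[3/2,2]$ and remains undetermined.
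\end{abstract}

\section{Introduction}
To know that point sources are positive is to know their phases, all of which happen to be zero. This knowledge does not change the order of the resolution limit \cite{LHA}. We show that other known phases do change it, and we bound the possible gain.

Let $n\ge2$ and let $\mu=\sum_{j=1}^na_j\delta_{y_j}$, where $a_j\ge\mm>0$ and the $y_j$ are distinct points of
\[
I=\Big(-\frac{(n-1)\pi}{2\Omega},\frac{(n-1)\pi}{2\Omega}\Big).
\]
We call such a measure a \emph{source} and put $d_{\min}=\min_{p\ne j}|y_p-y_j|$. A \emph{phase profile} is a function $\phi:\R\to\R$ that is known to the observer and is chosen before the source. The measurement is
\begin{equation}\label{model}
\mathbf Y(\omega)=\F_\phi[\mu](\omega)+\mathbf W(\omega),\qquad
\F_\phi[\mu](\omega)=\sum_{j=1}^na_je^{i\phi(y_j)}e^{iy_j\omega},\qquad|\omega|\le\Omega,
\end{equation}
with $|\mathbf W(\omega)|<\sigma$. This describes one coherent image of positive scatterers behind a phase mask or under oblique illumination. The profile changes neither the magnitudes of the amplitudes nor the width of the measured band. If the $a_j$ were arbitrary complex numbers, it would have no effect on the resolution limit. The case $\phi=0$ is the model of \cite{LHA}. Throughout,
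\[
\rho_{num}=\Big(\frac{\sigma}{\mm}\Big)^{\frac1{2n-2}},\qquad
\rho_{supp}=\Big(\frac{\sigma}{\mm}\Big)^{\frac1{2n-1}}.
\]

\subsection{Literature review}
\textbf{Worst-case limits.} The minimax theory of super-resolution begins with Donoho \cite{Don}. On a grid of spacing $\Delta$, the noise amplification for $n$ sources has order $(\Omega\Delta)^{-(2n-1)}$ \cite{DN}; see \cite{BGY} for off-grid clusters. Liu and Zhang \cite{LZ} proved that the limits for number detection and support recovery of complex sources have orders $\rho_{num}/\Omega$ and $\rho_{supp}/\Omega$. Liu, He and Ammari \cite{LHA} obtained the same orders for positive sources by constructing interlacing measures with equal moments; see also \cite{LA1}.

\medskip\noindent\textbf{The effect of phases.} Equal phases are least favourable for the Cram\'er--Rao bound under symmetric sampling \cite{YB}. For two sources with phase difference $\theta\le\pi/2$, \cite[Section 4]{LHA} gives the counting limit
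\begin{equation}\label{twopoint}
\frac{4\arcsin\sqrt{\sigma/\mm}-\theta}{\Omega}\qquad\text{when }\ \sin^2\frac\theta2\le\frac{\sigma}{\mm}\le\frac12,
\end{equation}
a gain of at most a factor $2$. He, Liu and Wang \cite{HLW} showed that a large relative phase improves the two-source counting order to $\sigma/\mm$. Both results assume a phase difference for the pair at hand, whereas a profile has to serve all configurations at once. For $n$ sources with unknown independent uniform phases and Gaussian noise of effective level $\zeta$, Wen, Lu, Jiang and Chui \cite{WLJC} found the localization scales $\zeta^{2/(3n-1)}$ for odd $n$ and $\zeta^{2/(3n-2)}$ for even $n$. These are averages over a prior. We know of no earlier worst-case improvement of the order for $n$ sources in model \eqref{model}, and of no lower bound that holds for all profiles.

\medskip\noindent\textbf{Known modulations.} Resolution limits under several illuminations are studied in \cite{LA2}, and random modulation is a standard device in compressed sensing \cite{Tr}. The conjugate symmetry of real amplitudes, on which our upper bounds rest, is used in array processing for non-circular sources \cite{CWS}. The transition in Section \ref{sec:plane} is related to the ambiguity threshold in narrow-band estimation of a single delay \cite{WW}.

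\subsection{Main contribution}
The table lists our bounds on $\Omega$ times the limit for number detection. Here $\rho=\rho_{num}\to0$ with $n$ fixed, and the profile is the best one in its class for the given noise level. In the second row the quantity bounded is the grid spacing.
\begin{center}
\begin{tabular}{llll}
\hline
Profiles & Lower bound & Upper bound & Reference\\
\hline
$\phi=0$ & $c\rho$ & $C\rho$ & \cite{LHA}\\
arbitrary, on a grid & $\rho^{2+o(1)}$ & $C\rho^2\log(1/\rho)$ & Corollary \ref{cor:grid}\\
plane waves & $c\rho^{3/2}$ & $C\rho^{3/2}$ & Corollary \ref{cor:tilt}\\
continuous, $n=2$ & $c\rho^{3/2}/\sqrt{\log(1/\rho)}$ & $C\rho^{3/2}$ & Theorem \ref{thm:cont}\\
arbitrary, off the grid & $\rho^{2+o(1)}$ & $C\rho^{3/2}$ & Theorem \ref{thm:lower}\\
\hline
\end{tabular}
\end{center}
Thus a known phase can at most square the normalized resolution limit, and on a grid it does so, up to factors $\rho^{o(1)}$. Off the grid, a tuned plane wave raises the two exponents of \cite{LHA} from $\frac1{2n-2}$ and $\frac1{2n-1}$ to $\frac3{4n-4}$ and $\frac3{4n-2}$, with constants independent of $n$. All lower bounds are realized by positive measures. The upper bounds use only that the amplitudes of the source and of the reconstruction are real.

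\subsection{Organization of the paper}
Section \ref{sec:any} treats arbitrary profiles and Section \ref{sec:plane} treats plane waves. Section \ref{sec:beat} compares plane waves with other off-grid profiles, and Section \ref{sec:concl} lists what remains open. Sections \ref{pf:any}--\ref{pf:beat} contain the proofs. Three auxiliary lemmas are proved in Appendix \ref{app}.

\section{Resolution limits for arbitrary phase profiles}\label{sec:any}
For a real discrete measure $\gamma$, put $\|\gamma\|_\phi=\max_{|\omega|\le\Omega}|\F_\phi[\gamma](\omega)|$. As in \cite{LHA}, a positive discrete measure $\hat\mu$ is $\sigma$-admissible if $|\F_\phi[\hat\mu]-\mathbf Y|<\sigma$ on $[-\Omega,\Omega]$. It is admissible for some measurement of $\mu$ exactly when
\[
\|\mu-\hat\mu\|_\phi<2\sigma,
\]
as one sees by taking $\mathbf Y$ to be the average of the two transforms. We then say that $\hat\mu$ is \emph{confusable} with $\mu$.

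\begin{defi}
The limit $\D^\phi_{num}$ is the supremum of $d_{\min}$ over the sources that are confusable with a positive measure having fewer than $n$ supports. The limit $\D^\phi_{supp}$ is the supremum of $d_{\min}$ over the sources that are confusable with a positive measure having $n$ supports in $I$ and giving no mass to one of the intervals $(y_j-d_{\min}/2,\,y_j+d_{\min}/2)$.
\end{defi}

For $\phi=0$ these are the computational resolution limits of \cite{LHA}, with stable recovery understood as one recovered point near each source. Let $G_\Delta=\Delta\mathbb Z\cap I$. Our first result needs no regularity of the profile.

\begin{thm}\label{thm:lower}
For $n\ge2$ and $\eta>0$ there is $s_0=s_0(n,\eta)>0$ with the following property. Suppose that
\[
\frac\sigma\mm\le s_0,\qquad 0<\Omega\Delta\le\Big(\frac\sigma\mm\Big)^{\frac1{n-1}+\eta}.
\]
Then for every $\phi$ there are a source $\mu$ and a positive measure $\hat\mu$ with $n-1$ supports, carried by disjoint subsets of $G_\Delta$, such that $\|\mu-\hat\mu\|_\phi<\sigma$. Moreover, both $\D_{num}^\phi$ and $\D_{supp}^\phi$ are at least $\Omega^{-1}(\sigma/\mm)^{\frac1{n-1}+\eta}$.
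\end{thm}

On the grid, the exponent $1/(n-1)$ is attained.

\begin{thm}\label{thm:grid}
Let $M\in\{2n-2,2n-1\}$. Suppose that $G_\Delta$ has $P\ge2n$ points, and put $\Lambda=1+\log P$. There is a profile $\phi$ such that every real measure $\gamma=\sum c_j\delta_{t_j}$ with at most $M+1$ supports, all in $G_\Delta$, satisfies
\begin{equation}\label{gridineq}
\|\gamma\|_\phi\ge\Big(\frac{\Omega\Delta}{208\Lambda}\Big)^{M/2}\max_j|c_j|.
\end{equation}
Consequently, if $\Omega\Delta\ge416\Lambda(\sigma/\mm)^{2/M}$, then the following holds for every source $\mu$ on $G_\Delta$.
\begin{itemize}
\item[(i)] For $M=2n-2$, no confusable measure on $G_\Delta$ has fewer than $n$ supports.
\item[(ii)] For $M=2n-1$, every confusable measure on $G_\Delta$ with at most $n$ supports has the same support as $\mu$.
\end{itemize}
\end{thm}

Since $P\le1+(n-1)\pi/(\Omega\Delta)$, the two theorems combine as follows.

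\begin{cor}\label{cor:grid}
Let $\Delta^*$ be the infimum of the spacings $\Delta$ for which some profile makes the conclusion of (i) true for all sources on $G_\Delta$. For fixed $n$ and $\rho_{num}\to0$,
\[
\rho_{num}^{2+o(1)}\le\Omega\Delta^*\le C(n)\,\rho_{num}^2\log(1/\rho_{num}).
\]
\end{cor}

For real $n$-sparse signals, \eqref{gridineq} also lowers the noise amplification $(\Omega\Delta)^{-(2n-1)}$ of \cite{DN} to its square root, up to logarithmic factors.

\section{Resolution limits under a plane wave}\label{sec:plane}
We now remove the grid and take
\[
\phi(y)=\omega_0y,\qquad \omega_0\ge\Omega,\qquad\eps=\Omega/\omega_0 .
\]
Equivalently, a positive measure is observed in the off-centre band $[\omega_0-\Omega,\omega_0+\Omega]$. This choice is suggested by \eqref{twopoint}. Two sources at distance $d$ acquire the phase difference $\theta=\omega_0d$. Setting $d$ equal to \eqref{twopoint} gives $d(\Omega+\omega_0)=4\arcsin\sqrt{\sigma/\mm}$, and the condition $\sin^2(\theta/2)\le\sigma/\mm$ becomes $\omega_0\le\Omega$. Our range of $\omega_0$ therefore begins where that formula ends.

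In this section $c_0>0$ is a small absolute constant, and the constants in $\asymp$ and $\gtrsim$ are absolute.

\begin{thm}\label{thm:num}
Let $n\ge2$ and $\rho=\rho_{num}\le c_0$. Then
\[
\D^\phi_{num}\asymp\frac\rho\Omega\quad\text{if }\rho\ge2\pi\eps,
\qquad\qquad
\D^\phi_{num}\asymp\frac{\rho}{\sqrt{\Omega\omega_0}}\quad\text{if }\rho\le c_0\eps.
\]
\end{thm}

\begin{thm}\label{thm:supp}
Let $n\ge2$ and $\rho=\rho_{supp}\le c_0$. Then $\D^\phi_{supp}\asymp\rho/\Omega$ if $\rho\ge2\pi\eps$, and
\[
\D^\phi_{supp}\asymp\frac{\rho}{\sqrt{\Omega\omega_0}}\,
\max\Big\{\eps^{\frac1{4n-2}},\ \Big(\frac\rho\eps\Big)^{\frac1{2n-2}}\Big\}\quad\text{if }\rho\le c_0\eps.
\]
\end{thm}

These estimates exhibit a phase transition. When $\rho\ge2\pi\eps$, the worst sources are a whole number of wavelengths apart, and the plane wave does not help. As $\rho$ decreases by a bounded factor to $c_0\eps$, both limits drop by a factor of order $\sqrt{\omega_0/\Omega}$. The second term of the maximum comes from reconstructions that put $n-1$ points inside the cluster and one point far outside it.

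\begin{cor}\label{cor:tilt}
If $\rho_{num}\le c_0$, respectively $\rho_{supp}\le c_0$, then
\[
\inf_{\omega_0\ge\Omega}\D^\phi_{num}\asymp\frac1\Omega\Big(\frac\sigma\mm\Big)^{\frac3{4n-4}},\qquad
\inf_{\omega_0\ge\Omega}\D^\phi_{supp}\asymp\frac1\Omega\Big(\frac\sigma\mm\Big)^{\frac3{4n-2}}.
\]
In each case the order is attained at $\omega_0=c_0\Omega/\rho$, with the corresponding $\rho$.
\end{cor}
\begin{proof}
The choice $\eps=\rho/c_0$ gives the upper bounds. For the lower bounds, let $\D$ be either limit. If $\rho\le c_0\eps$, then $\Omega\D\gtrsim\rho\sqrt\eps\,(\rho/\eps)^{1/2}=\rho^{3/2}$. If $\rho\ge2\pi\eps$, then $\Omega\D\gtrsim\rho$. In between, decrease $\sigma$ until $\rho=c_0\eps$. This changes $\rho$ by a bounded factor and does not increase $\D$.
\end{proof}

\section{Can another profile beat the plane wave?}\label{sec:beat}
In two natural classes, the off-grid counting exponent $3/2$ cannot be improved. The first consists of gratings with a fixed pattern and an adjustable pitch.

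\begin{thm}\label{thm:periodic}
Let $n\ge2$, and let $\Phi:\R\to\R$ be real-analytic with $e^{i\Phi}$ of period $2\pi$. There is $c=c(n,\Phi)>0$ such that, for $\rho_{num}\le c$ and every $\omega_0\ge\Omega$, the profile $\phi(y)=\Phi(\omega_0y)$ satisfies $\D^\phi_{num}\ge c\,\rho_{num}^{3/2}/\Omega$.
\end{thm}

For two sources, the setting of \eqref{twopoint}, continuity is enough.

\begin{thm}\label{thm:cont}
There is an absolute constant $c>0$ such that, for $n=2$ and $\sigma/\mm\le c$, every continuous profile satisfies
\[
\D^\phi_{num}\ge\frac c\Omega\Big(\frac\sigma\mm\Big)^{3/4}\Big(\log\frac\mm\sigma\Big)^{-1/2}.
\]
\end{thm}

The exponent of $\sigma/\mm$ for counting two sources is therefore $1/2$ without a profile, $3/4$ with the best continuous profile, and $1$ with the best profile on a grid. A profile on a finite grid extends continuously, so the last difference is caused by the grid. For $\phi=0$ a grid does not change the order \cite{LHA}.

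\section{Conclusions and future works}\label{sec:concl}
The conclusion of \cite{LHA} that positivity leaves the resolution order unchanged does not extend to known phases adapted to the noise level. We have determined the best counting exponent on a grid, for plane waves, and for two sources under continuous profiles.

Two exponents remain undetermined. Off the grid and over all profiles, the best power of $\rho_{num}$ lies between $3/2$ and $2$. For support recovery on a grid, the best power of $\sigma/\mm$ lies between $1/(n-\frac12)$ and $1/(n-1)$. Our results concern what the data determine, and we have not studied efficient reconstruction algorithms.

\section{Proofs of results in Section \ref{sec:any}}\label{pf:any}
In all the proofs we normalize $\mm=1$ and write $r=n-1$.

\subsection{Proof of Theorem \ref{thm:lower}}
Counting dimensions gives a real measure on $2n-1$ points with $r$ vanishing complex moments. We must also obtain the right signs and comparable amplitudes, and for this we use Ramsey's theorem.

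\medskip\noindent\textbf{Step 1.} Take $\Omega=1$ and $M=2r$. Choose $\kappa>0$ with $(r-2\kappa)(\frac1r+\eta)\ge1$. Choose $R=R(n,\kappa)$ so that every colouring of the $M$-subsets of $\{1,\dots,R\}$ with $2\lceil(rM+2)/\kappa\rceil$ colours admits an $(M+1)$-set whose $M$-subsets all have one colour. Constants below depend only on $n$ and $\kappa$. By choosing $s_0$ small, we may assume that $\Delta$ is small in terms of them. In particular $R\Delta\in I$.

\medskip\noindent\textbf{Step 2.} For $1\le k\le R$ and $s\in\R$, put
\[
v_k=e^{i\phi(k\Delta)}(1,k,\dots,k^{r-1})\in\mathbb C^r\cong\R^M,\qquad
w_k=v_k+s\,(1,k,\dots,k^{M-1})\in\R^M .
\]
For an $M$-subset $S$, let $D_S$ be the determinant of the vectors $w_k$, $k\in S$, taken in increasing order. It is a polynomial in $s$ of degree $M$. Its leading coefficient is a Vandermonde determinant, and so is at least $1$. These polynomials have at most $M\binom RM$ complex roots in total. Hence some $s\in[0,\Delta^r]$ is at distance at least $c\Delta^r$ from all the roots. For this $s$ and small $\Delta$,
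\[
\Delta^{rM+1}\le|D_S|\le\Delta^{-1}\qquad\text{for all }S.
\]

\noindent\textbf{Step 3.} Divide $[-1,rM+1]$ into $\lceil(rM+2)/\kappa\rceil$ intervals of length at most $\kappa$. Colour $S$ by the sign of $D_S$ and by the interval containing $\log|D_S|/\log\Delta$. Let $E=\{k_0<\dots<k_M\}$ be monochromatic. Cramer's rule gives $\sum_j(-1)^jD_{E\setminus\{k_j\}}w_{k_j}=0$. Dividing by the determinant of least modulus, we obtain
\[
\sum_{j=0}^M(-1)^jb_jw_{k_j}=0,\qquad1\le b_j\le\Delta^{-\kappa}.
\]
Let $\mu=\sum_{j\text{ even}}b_j\delta_{k_j\Delta}$ and $\hat\mu=\sum_{j\text{ odd}}b_j\delta_{k_j\Delta}$. They have $n$ and $n-1$ supports, respectively.

\medskip\noindent\textbf{Step 4.} Since $0\le s\le\Delta^r$, we have $|\sum_j(-1)^jb_jv_{k_j}|\le C\Delta^{r-\kappa}$. For $|\omega|\le1$, expand
\[
e^{ik\Delta\omega}=\sum_{l<r}\frac{(ik\Delta\omega)^l}{l!}+O(\Delta^r).
\]
It follows that $\|\mu-\hat\mu\|_\phi\le C\Delta^{r-\kappa}<\Delta^{r-2\kappa}\le\sigma$.

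As $d_{\min}\ge\Delta$, the largest permitted $\Delta$ gives the bound on $\D^\phi_{num}$. The measure $\hat\mu$ misses one of the $n$ disjoint intervals around the $y_j$. Adding to it a sufficiently small mass at the centre of another of these intervals gives the bound on $\D^\phi_{supp}$. \qed

\subsection{Proof of Theorem \ref{thm:grid}}
\textbf{Step 1.} Put $\mathbf u(t)=(\cos\phi(t),\sin\phi(t))^\top$ and $F=\F_\phi[\gamma]$. Since $\gamma$ is real, the vector $\int e^{it\omega}\mathbf u\,d\gamma$ has entries $\frac12(F(\omega)+\overline{F(-\omega)})$ and $\frac1{2i}(F(\omega)-\overline{F(-\omega)})$. Its Euclidean norm therefore satisfies
\begin{equation}\label{vec}
\Big|\int e^{it\omega}\mathbf u(t)\,d\gamma(t)\Big|\le\|\gamma\|_\phi,\qquad|\omega|\le\Omega.
\end{equation}

\noindent\textbf{Step 2.} We build a matrix-valued annihilating filter, in the manner of a Blaschke--Potapov product. Let $\alpha=\Omega/M$ and $S=\{t_1<\dots<t_M\}\subset G_\Delta$. Define real $2\times2$ matrices by $\Theta_0=\mathrm{Id}$ and
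\[
\Theta_j(t)=\big(\mathrm{Id}-\Pi_j+\sin(\alpha(t-t_j))\,\Pi_j\big)\Theta_{j-1}(t).
\]
Here $\Pi_j$ is the orthogonal projection onto the line through $\Theta_{j-1}(t_j)\mathbf u(t_j)$, or onto the first axis if this vector is zero. The matrix $\Theta_S=\Theta_M$ involves the profile only through $\phi|_S$, and
\[
\Theta_S(t_j)\mathbf u(t_j)=0\quad(1\le j\le M),\qquad
\det\Theta_S(t)=\prod_{j=1}^M\sin(\alpha(t-t_j)).
\]
Moreover $\Theta_S(t)=\sum_{|l|\le M}A_le^{il\alpha t}$, where the operator norms of the $A_l$ sum to at most $2^M$. Let $\gamma$ be carried by $S\cup\{t_0\}$ and have mass $c_0'$ at $t_0\notin S$. Integrating $\Theta_S\mathbf u$ against $\gamma$ and using \eqref{vec}, we get
\begin{equation}\label{filt}
|c_0'|\,|\Theta_S(t_0)\mathbf u(t_0)|\le2^M\|\gamma\|_\phi.
\end{equation}

\noindent\textbf{Step 3.} Choose the $\phi(t)$, $t\in G_\Delta$, independently and uniformly in $[0,2\pi)$. For an invertible matrix $A$ and a uniform unit vector $\mathbf u$,
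\[
\mathbb P(|A\mathbf u|\le b)\le b^2/|\det A|.
\]
Indeed, the sectors of the unit disc over these directions lie in the ellipse $\{|Ax|\le b\}$, whose area is $\pi b^2/|\det A|$.

Let $B(t_0,S)$ be the event $|\Theta_S(t_0)\mathbf u(t_0)|\le b$. On $I$ we have $\alpha|t-t_0|\le\pi/2$. Conditioning on $\phi|_S$ thus gives
\[
\mathbb P(B(t_0,S))\le b^2\prod_{t\in S}g(t-t_0),\qquad g(x)=\frac{\pi}{2\alpha|x|}.
\]
For every $t_0\in G_\Delta$,
\[
\sum_{t\in G_\Delta\setminus\{t_0\}}g(t-t_0)\le H:=\frac{\pi M\Lambda}{\Omega\Delta}.
\]

\noindent\textbf{Step 4.} Fix $x\in G_\Delta$. The probabilities of the events with $t_0=x$ sum to at most $b^2H^M/M!$. Those of the events with $x\in S$ sum to at most $b^2H^M/(M-1)!$. Each event involves $M+1$ of the independent variables. Take $b=(\Omega\Delta/(52\Lambda))^{M/2}$. Then the probabilities of all events sharing a variable with a given one, itself included, sum to at most
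\[
(M+1)^2b^2\frac{H^M}{M!}\le(M+1)^2\Big(\frac{e\pi}{52}\Big)^M\le\frac{(M+1)^2}{6^M}\le\frac14 .
\]

The Lov\'asz local lemma \cite[Lemma 5.1.1]{AS} states that all the events can be avoided if there are weights $x_B\in[0,1)$ with $\mathbb P(B)\le x_B\prod(1-x_{B'})$. The product is over the other events sharing a variable with $B$. The weights $x_B=2\mathbb P(B)$ qualify, since each product is at least $1/2$. For a profile that avoids all the events, \eqref{filt} gives \eqref{gridineq}. Smaller supports are padded with zero masses.

Finally, if (i) or (ii) failed, then $\mu-\hat\mu$ would have at most $M+1$ supports and an atom of mass at least $1$. Then \eqref{gridineq} would give $\|\mu-\hat\mu\|_\phi\ge2^{M/2}\sigma\ge2\sigma$, a contradiction. \qed

\section{Proofs of results in Section \ref{sec:plane}}\label{pf:plane}
Rescale so that $\omega_0=1$ and $\Omega=\eps$. Write $\F=\F_0$, so that
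\[
\|\gamma\|_\phi=\max_{|\omega-1|\le\eps}|\F[\gamma](\omega)|.
\]
This norm is invariant under translations of $\gamma$. Put $M=2r$ for number detection and $M=2r+1$ for support recovery. Then $\sigma=\rho^M$, and we write $\D$ for the corresponding limit. We must show that $\D\asymp\rho/\eps$ when $\rho\ge2\pi\eps$, and that $\D\asymp d_*$ when $\rho\le c_0\eps$. Here
\[
d_*=\frac\rho{\sqrt\eps}\quad(M=2r),\qquad d_*=\max\{d_1,d_2\}\quad(M=2r+1),
\]
with
\[
d_1=\Big(\frac\sigma{\eps^r}\Big)^{\frac1{2r+1}}=\frac\rho{\sqrt\eps}\,\eps^{\frac1{4r+2}},\qquad
d_2=\Big(\frac\sigma{\eps^{r+1}}\Big)^{\frac1{2r}}=\frac\rho{\sqrt\eps}\Big(\frac\rho\eps\Big)^{\frac1{2r}}.
\]
If $\rho\le c_0\eps$, then $d_*\le c_0\sqrt\eps$ in both cases. In this section $C$ denotes absolute constants that do not depend on $c_0$. We use repeatedly that $l!/M^l\ge e^{-M}$ for all $l\ge0$.

\subsection{Proof of the upper bounds in Theorems \ref{thm:num} and \ref{thm:supp}}
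\textbf{Step 1.} Let $\mu,\hat\mu$ be a confusable pair as in the definition of $\D$, and let $d=d_{\min}$. Some $y_j$ has no support of $\hat\mu$ at distance less than $d/2$. By Lemma \ref{lem:select}, after a translation,
\[
\gamma=\mu-\hat\mu=\sum_{k=0}^M\gamma_k\delta_{t_k},\qquad t_0=0,\quad\gamma_0\ge1,\quad|t_1|\le\dots\le|t_M|,\quad|t_k|\ge\frac{kd}{10}.
\]
If there are fewer than $M+1$ nodes, we add remote nodes with zero mass. Lemma \ref{lem:filter}, applied with $b=\eps$ to all of $t_1,\dots,t_M$, gives
\[
2\rho^M>\|\gamma\|_\phi\ge e^{-M}\min\Big\{1,\frac{\eps d}{5\pi}\Big\}^M.
\]
For $\rho\le c_0$ this yields $d\le C\rho/\eps$.

\medskip\noindent\textbf{Step 2.} For the finer bound, we filter out only the distant nodes. Put $\tau=\min\{d/10,\sqrt\eps\}$. Let $p$ be the number of indices $k\ge1$ with $|t_k|\le\eps^{1/4}M$. Let $q$ be the largest index in $[p,M]$ such that
\[
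|t_q|\le L:=\eps^{1/4}M+\frac{q-p}8.
\]
The index $q=p$ qualifies, so $q$ exists, and $L\le2M$. By maximality, $|t_k|>(k-q)/8$ for $k>q$. Apply Lemma \ref{lem:filter} with $b=\eps/2$ to $t_{q+1},\dots,t_M$. The resulting real measure $\chi\gamma$ is carried by $t_0,\dots,t_q$, and
\[
\max_{|\omega-1|\le\eps/2}|\F[\chi\gamma](\omega)|\le\|\gamma\|_\phi,\qquad
|\chi(0)|\ge\prod_{k>q}\frac{\eps(k-q)}{8\pi M}\ge C^{-M}\eps^{M-q}.
\]

\noindent\textbf{Step 3.} Lemma \ref{lem:real}, applied to $\F[\chi\gamma]$, now gives
\[
\|\gamma\|_\phi\ge C^{-M}\eps^{M-q}\,\eps^{\lfloor q/2\rfloor+2L}\prod_{k=1}^q\frac{|t_k|}M.
\]
The product is at least $e^{-M}\tau^p\eps^{(q-p)/4}$. Since $x^{8x}\ge e^{-3}$ on $(0,1]$, taking $x=\eps^{1/4}$ shows that $\eps^{2L}\ge e^{-3M}\eps^{(q-p)/4}$. Using $\sqrt\eps\ge\tau$, we obtain
\[
\|\gamma\|_\phi\ge C^{-M}\tau^q\eps^{M-\lceil q/2\rceil}.
\]
Increasing $q$ by $2$ multiplies the right side by $\tau^2/\eps\le1$. Its minimum over $0\le q\le M$ is thus attained at $M-1$ or $M$. Hence
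\[
2\sigma>C^{-M}\tau^{2r}\eps^r\quad(M=2r),\qquad
2\sigma>C^{-M}\min\{\tau^{2r+1}\eps^r,\tau^{2r}\eps^{r+1}\}\quad(M=2r+1).
\]
In both cases $\tau\le Cd_*$. If $\rho\le c_0\eps$ and $c_0$ is small, then $Cd_*<\sqrt\eps$. Therefore $\tau=d/10$ and $d\le10Cd_*$. \qed

\subsection{Proof of the lower bounds in Theorems \ref{thm:num} and \ref{thm:supp}}\label{sec:examples}
In each example, $\mu$ and $\hat\mu$ are the positive and negative parts of a real measure $\gamma$. The measure $\mu$ has $n$ masses, each at least $1$, with spacing $2h$. Every support of $\hat\mu$ is at distance at least $h$ from them. So $\|\gamma\|_\phi\le\sigma$ implies $\D\ge2h$.

\medskip\noindent\textbf{Step 1.} Let $2\pi\eps\le\rho\le1$. Choose $h\in2\pi\mathbb N$ with $\rho/(2\eps)\le h\le\rho/\eps$, and take the interlacing measure of \cite{LHA},
\[
\gamma=\sum_{j=0}^M(-1)^j\binom Mj\delta_{(j-M/2)h}.
\]
It is carried by $I$, because $M\le3r$. All its supports have the same phase, so $\|\gamma\|_\phi\le(h\eps)^M\le\sigma$. Hence $\D\ge\rho/\eps$.

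\medskip\noindent\textbf{Step 2.} From now on $\rho\le c_0\eps$, and every $h$ used is at most $1/2$. Put
\[
G(\omega)=(2\cos h\omega-2\cos h)^r=\sum_{|j|\le r}g_je^{ijh\omega}.
\]
Expanding the power shows that $g_j$ has sign $(-1)^{r-j}$ and that the $n$ positive coefficients are at least $1$. For $|\omega-1|\le\eps$,
\[
|G(\omega)|\le(h^2|\omega^2-1|)^r\le(3h^2\eps)^r.
\]
For number detection, take $\F[\gamma]=G$ and $h=\rho/\sqrt{3\eps}$. This gives $\D\ge d_*$.

For support recovery, take $\F[\gamma](\omega)=(1-e^{ih\omega})G(\omega)$ and $h=d_1/2$. The $2n$ coefficients alternate in sign, and $\|\gamma\|_\phi\le2h(3h^2\eps)^r\le\sigma$. This gives $\D\ge d_1$. Both measures are carried by $I$.

\medskip\noindent\textbf{Step 3.} It remains to prove $\D\gtrsim d_2$ for support recovery. If $\eps>60^{-r}$, then $d_1\ge d_2/3$ and Step 2 suffices. So let $\eps\le60^{-r}$, and take $h=d_2/19$. Define
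\[
S(T)=\sum_{|j|\le r}\frac{g_je^{ijh}}{T-jh}=\frac{Q(T)}{\prod_{|j|\le r}(T-jh)},
\]
where $Q$ is a nonzero polynomial of degree at most $2r$. The interval $(2r,60r^2)$ contains a subinterval of length $2\pi(r+2)$ that is free of zeros of $Q$. On this subinterval the argument of $Q$ varies by at most $2\pi r$, so the argument of $S(T)e^{-iT}$ decreases by more than $2\pi$. Hence there is $T\in(2r,60r^2)$ with $S(T)e^{-iT}>0$. As $T<60^r\le1/\eps$, we have $T\in I$. Put
\[
\gamma=\sum_{|j|\le r}\frac{2Tg_j}{T-jh}\,\delta_{jh}-2TS(T)e^{-iT}\,\delta_T.
\]
This measure has $n$ positive masses, each at least $1$, and $n$ negative masses. Its transform $F=\F[\gamma]$ satisfies
\[
F(1)=0,\qquad\big(e^{-iT\omega}F(\omega)\big)'=-2iTe^{-iT\omega}G(\omega).
\]
Therefore $\|\gamma\|_\phi\le2T\eps(3h^2\eps)^r\le360^rh^{2r}\eps^{r+1}\le\sigma$, and $\D\ge2d_2/19$. \qed

\section{Proofs of results in Section \ref{sec:beat}}\label{pf:beat}
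\subsection{Proof of Theorem \ref{thm:periodic}}
Rescale so that $\omega_0=1$ and $\Omega=\eps\le1$, and put $M=2r$ and $\rho=\rho_{num}$. If $\rho\ge2\pi\eps$, Step 1 of Section \ref{sec:examples} applies unchanged and gives $\Omega\D^\phi_{num}\ge\rho$. So let $\rho<2\pi\eps$. Constants now depend on $n$ and $\Phi$.

Let $V$ be an $M$-dimensional space of real-analytic functions that contains $t^l\cos\Phi(t)$ and $t^l\sin\Phi(t)$ for $0\le l<r$. The Wronskian of a basis $f_1,\dots,f_M$ is nonzero at some $x_0\in(0,1)$. Consider the matrix $(f_a(x_0+jh))$, where $0\le j\le M$. As $h\to0$, each of its $M\times M$ minors, divided by $h^{M(M-1)/2}$, tends to a positive multiple of this Wronskian. By Cramer's rule, for all small $h$ there is a measure
\[
\gamma=\sum_{j=0}^M(-1)^jb_j\delta_{x_0+jh},\qquad1\le b_j\le C,
\]
carried by $(0,1)\subset I$, that annihilates $V$.

Given a smooth real function $f$, subtract from it the element of $V$ with the same derivatives of order less than $M$ at $x_0$. This shows that $|\int f\,d\gamma|\le Ch^M\|f\|_{C^M[0,1]}$. Apply the bound to the real and imaginary parts of
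\[
e^{i\Phi(t)}\Big(e^{it\omega}-\sum_{l<r}\frac{(it\omega)^l}{l!}\Big),\qquad|\omega|\le\eps,
\]
whose $C^M$ norm is at most $C\eps^r$. We obtain $\|\gamma\|_\phi\le C(h\sqrt\eps)^M$. Take $h=c'\rho/\sqrt\eps$ with $c'$ small, and note that $h\le c'\sqrt{2\pi\rho}$. Then $\|\gamma\|_\phi\le\sigma$, and $\Omega\D^\phi_{num}\ge2\eps h\ge2c'\rho^{3/2}/\sqrt{2\pi}$. \qed

\subsection{Proof of Theorem \ref{thm:cont}}
Take $\Omega=1$. For small $\rho>0$, put $K=\log(1/\rho)$ and $h=\rho^{3/2}/\sqrt K$, so that $Kh/\rho\to0$. We construct a two-point source in $[0,\rho]$ with $d_{\min}\ge h/2$, and a positive one-point measure, whose difference has norm at most $C\rho^2$. All constants are absolute. Choosing $C\rho^2=\sigma$ then proves the theorem.

\medskip\noindent\textbf{Step 1.} Suppose that $e^{i\phi}$ takes one value at three points $x-h_1<x<x+h_2$ of $[0,\rho]$, with $h_1+h_2\ge h/2$. The measure
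\[
\frac{h_2\delta_{x-h_1}-(h_1+h_2)\delta_x+h_1\delta_{x+h_2}}{\min\{h_1,h_2\}}
\]
has norm at most $\rho^2/2$ by Taylor's formula, and we are done. We may therefore assume the following.
\begin{itemize}
\item[($*$)] No three points of $[0,\rho]$ that span a length at least $h/2$ have the same value of $e^{i\phi}$.
\end{itemize}

\noindent\textbf{Step 2.} Put $\beta(x)=\phi(x+h)-\phi(x)$ on $[0,\rho-h]$. Suppose that $\beta(x)=0$, and let $\theta=\phi(x)$. By ($*$), $\phi-\theta$ has no zero in $(x,x+h)$. Say that it is positive there. If $\phi>\theta$ at some point of $[0,\rho]\setminus[x,x+h]$, then a level slightly above $\theta$ is attained in $(x,x+h/4)$, in $(x+3h/4,x+h)$ and outside $[x,x+h]$. This contradicts ($*$). So $[x,x+h]$ contains every maximum point of $\phi$ on $[0,\rho]$. In the negative case it contains every minimum point.

The zeros of $\beta$ thus lie in two intervals of length $h$. Hence $\beta$ has no zero on some closed interval $J\subset[0,\rho-h]$ of length $\rho/4$.

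\medskip\noindent\textbf{Step 3.} The middle third of $J$ contains at least $\rho/(50h)$ intervals of length $2h$ at mutual distance at least $h$. Their images under $e^{i\phi}$ are arcs, and by ($*$) no point lies in three of them. The lengths of the arcs therefore sum to at most $4\pi$. So $\phi$ oscillates by at most $Ch/\rho$ on one of the intervals, say $[x_0-h,x_0+h]$. Define a continuous function on $J$ by
\[
g(x)=\log|\beta(x)|+24K|x-x_0|/\rho,
\]
and put $\lambda=\max_{[x_0-h,x_0]}g$. Then $e^\lambda\le Ch/\rho<1$.

\medskip\noindent\textbf{Step 4.} We slide the pair $(x-h,x)$, starting from $x=x_0$. We move to the right if $g(x_0)\le g(x_0-h)$, and to the left otherwise. We stop as soon as $g(x)=g(x-h)$ or the pair reaches an end of $J$. Until then, $g$ is no larger at the leading point than at the trailing point. By induction in steps of length $h$, we have $g\le\lambda$ at all points visited. At the stopping position, put $\beta_+=\beta(x)$ and $\beta_-=\beta(x-h)$.

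If the pair has reached an end of $J$, both of its points are at distance at least $\rho/12$ from $x_0$. Thus $|\beta_\pm|\le e^{-2K}=\rho^2$. The measure $\delta_{x-h}-2\delta_x+\delta_{x+h}$ then has norm at most $2\rho^2+h^2$, as required.

Otherwise $g(x)=g(x-h)$. The numbers $\beta_\pm$ have the same sign, and
\[
|\beta_\pm|\le Ch/\rho,\qquad|\log(\beta_+/\beta_-)|\le24Kh/\rho.
\]
Put
\[
a_+=2,\qquad a_-=\frac{2\sin\beta_+}{\sin\beta_-}=2+O\Big(\frac{Kh}\rho\Big),\qquad\hat a=a_+\cos\beta_++a_-\cos\beta_-.
\]
Then $a_\pm\ge1$ and $\hat a>0$. Up to a factor of modulus one, the transform of $a_-\delta_{x-h}-\hat a\delta_x+a_+\delta_{x+h}$ is
\[
a_+e^{i(\beta_++h\omega)}+a_-e^{-i(\beta_-+h\omega)}-\hat a.
\]
It vanishes at $\omega=0$. On $[-1,1]$ its derivative is bounded by
\[
Ch\big(|a_+-a_-|+|\beta_+|+|\beta_-|+h\big)\le CKh^2/\rho=C\rho^2.
\]
This completes the proof. \qed

\appendix
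\section{Auxiliary lemmas}\label{app}
The first lemma is a covering argument of Cartan type.

\begin{lem}\label{lem:select}
Let $y_1,\dots,y_n$ be at mutual distance at least $d$, and let $Z\subset\R$ have at most $n$ points. Suppose that some $y_j$ has no point of $Z$ at distance less than $d/8$. Then there is $y_l\notin Z$ such that, for every $k$, the $k$-th nearest of the other points of $Z\cup\{y_1,\dots,y_n\}$ is at distance at least $kd/10$ from $y_l$.
\end{lem}
\begin{proof}
Suppose that for every $j$ there is an integer $k_j\ge1$ such that $(y_j-k_jd/8,\,y_j+k_jd/8)$ contains at least $k_j$ points of $Z$. A minimal subfamily of these intervals with the same union covers each point at most twice. A component of the union that contains $N\ge1$ points of $Z$ therefore has length at most $Nd/2$. Being open, it contains at most $\lceil N/2\rceil$ of the $y_j$. The union contains all $n$ of the $y_j$, and $|Z|\le n$, so every component has $N=1$. Then all $k_j=1$, contrary to the hypothesis.

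Hence there is $y_l$ whose $k$-th nearest point of $Z$ is at distance at least $kd/8$, for every $k$. In particular $y_l\notin Z$. Within distance $R$ of $y_l$ there are at most $8R/d$ points of $Z$ and at most $2R/d$ other points $y_j$. This proves the claim.
\end{proof}

The second lemma is the usual annihilating filter.

\begin{lem}\label{lem:filter}
Let $b>0$, and let $T\subset\R\setminus\{0\}$ have at most $M$ points. There is a real function $\chi$, vanishing on $T$, such that for every finite measure $\gamma$ and every real $\omega$,
\[
|\chi(0)|\ge\prod_{t\in T}\min\Big\{1,\frac{2b|t|}{\pi M}\Big\},\qquad
|\F[\chi\gamma](\omega)|\le\max_{|\omega'-\omega|\le b}|\F[\gamma](\omega')|.
\]
\end{lem}
\begin{proof}
Take $\chi(x)=\prod_{t\in T}\sin(\alpha_t(x-t))$ with $\alpha_t=\min\{b/M,\pi/(2|t|)\}$. The first bound follows from $\sin x\ge2x/\pi$ on $[0,\pi/2]$. For the second, $\chi$ is an exponential sum with frequencies in $[-b,b]$, and the moduli of its coefficients sum to at most $1$.
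\end{proof}

The last lemma is an inequality of Tur\'an type. Combining a growth estimate with a count of zeros is a classical method \cite{Tij,Naz}. Here the coefficients are real, so at most half of the zeros lie in the right half-plane. This halves the power of $\eps$.

\begin{lem}\label{lem:real}
Let $F(z)=\sum_{k=0}^q\gamma_ke^{it_kz}$, with real $\gamma_k$, $\gamma_0\ne0$, and distinct real $t_k$. Suppose that $t_0=0$, $|t_k|\le L\le2M$ and $q\le M$, where $M\ge1$. For $0<\eps\le1$ and an absolute constant $C$,
\[
\max_{\omega\in[1-\eps/2,\,1+\eps/2]}|F(\omega)|\ge C^{-M}\eps^{\lfloor q/2\rfloor+2L}\,|\gamma_0|\prod_{k=1}^q\frac{|t_k|}M.
\]
\end{lem}
\begin{proof}
Let $B_0$ and $B_1$ be the maxima of $|F(1+w)|$ on the complex discs $|w|\le1/2$ and $|w|\le1$. Lemma \ref{lem:filter} with $b=1/2$ gives
\begin{equation}\label{B0}
B_1\ge B_0\ge|\gamma_0|\prod_{k=1}^q\frac{|t_k|}{\pi M}.
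\end{equation}

\noindent\textbf{Step 1.} We use the P\'olya--Szeg\H o bound \cite[Part III, Problem 206.2]{PS}. It states that a nonzero sum of $q+1$ exponentials $e^{itz}$, with real $t$ in an interval of length $\ell$, has at most $q+\ell W/(2\pi)$ zeros in a vertical strip of width $W$, counted with multiplicity. Thus $F$ has at most $q+4L/\pi$ zeros in $|\operatorname{Re}z|\le2$.

Since $F(-\bar z)=\overline{F(z)}$, the number $N$ of zeros in $|z-1|<1$ is at most $q/2+2L/\pi$. If $2L/\pi<1/2$, then $N\le\lfloor q/2\rfloor$. Otherwise $N\le\lfloor q/2\rfloor+4L/\pi$. In either case
\begin{equation}\label{zeros}
N\le\lfloor q/2\rfloor+2L\le5M.
\end{equation}

\noindent\textbf{Step 2.} Let $|w|\le1$. Newton interpolation of $t\mapsto e^{itw}$ at $t_0,\dots,t_q$ gives
\[
F(1+w)=\sum_{k=0}^qb_k(w)\Big[\prod_{l<k}(-i\partial-t_l)F\Big](1),
\]
where the divided differences satisfy $|b_k(w)|\le e^L/k!$. By Cauchy's estimates, the bracket has modulus at most
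\[
\sum_{s=0}^k\binom ksL^{k-s}s!\,2^sB_0\le k!\,2^qe^LB_0.
\]
Hence $B_1\le(q+1)2^qe^{2L}B_0\le e^{6M}B_0$.

\medskip\noindent\textbf{Step 3.} Write $F(1+w)=\mathcal B(w)g(w)$, where $\mathcal B$ is the Blaschke product of the zeros $w_1,\dots,w_N$ in the open unit disc. The function $\log(B_1/|g|)$ is nonnegative and harmonic in that disc. By Step 2 it is at most $6M$ at some point with $|w|\le1/2$. Harnack's inequality then gives $|g|\ge e^{-54M}B_1$ throughout $|w|\le1/2$.

Finally, $|\mathcal B(w)|\ge2^{-N}\prod_k|w-w_k|$. By Chebyshev's theorem, a monic polynomial of degree $N$ has modulus at least $(\eps/4)^N$ somewhere on $[-\eps/2,\eps/2]$. The maximum in the lemma is therefore at least $e^{-54M}(\eps/8)^NB_1$. Now use \eqref{B0} and \eqref{zeros}.
\end{proof}

\end{document}
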